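\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\giant}{C_{\textnormal{giant}}}
\newcommand{\core}{\operatorname{Core}_2(\giant)}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Bin}{Bin}

\title[Marked spectra determine the $2$-core]{The $2$-core of a sparse random graph is determined by its spectrum with $O(\log n)$ marked vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}
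\keywords{cospectral graph, $2$-core, giant component, switching method, eigenvalue multiplicity}
\subjclass[2020]{05C50, 05C80, 15B52, 60B20}

\begin{document}

\begin{abstract}
Van de Berg and Van Werde conjectured that the $2$-core of the giant component of $G(n,\lambda/n)$ is typically determined by its adjacency spectrum. They showed that no cospectral mate comes from an orthogonal matrix that moves a bounded number of vertices. For every fixed $\lambda>1$, we rule out all orthogonal matrices that fix $O(\log n)$ randomly marked vertices, however they act on the rest. Equivalently, with high probability the $2$-core is determined by its spectrum together with the spectra obtained by deleting one or two marks. This fails for the giant itself. The main ingredient is that all eigenspaces of the $2$-core, over all fields, have dimension $O(\log n)$. The conjecture without marks remains open.

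We also show that the giant has cospectral mates up to average degree $\frac14\ln n+\frac32\ln\ln n$, and that this threshold is sharp for switchings of size at most $n/(20\lambda)$ when $\lambda=O(\ln n)$.
\end{abstract}
\maketitle

\section{Introduction}

How much of a graph can be recovered from the eigenvalues of its adjacency matrix? The typical answer depends on the density. Almost every tree has a \emph{cospectral mate}, a non-isomorphic graph with the same spectrum \cite{Sch}, whereas Haemers' conjecture predicts that almost no dense graph has one \cite{vDH}. That conjecture is open. However, Xiang \cite{Xia} recently proved it for $\R$-cospectrality, where the spectrum of the complement is also given.

Van de Berg and Van Werde \cite{VW} studied the territory between trees and dense graphs. Let $\giant$ be the largest component of $G(n,\lambda/n)$ with $\lambda>1$, and let $\core$ be the graph that remains when its pendant trees are pruned. They proved that for fixed $\lambda$ the giant has exponentially many cospectral mates, obtained by exchanging pendant trees. They conjectured that pruning removes the problem: $\core$ should be determined by its spectrum with high probability, that is, with probability tending to one.

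Their main evidence concerns local constructions. Call an orthogonal matrix $Q$ with $QA_G=A_HQ$ an \emph{intertwiner} from $G$ to $H$. It \emph{fixes} the vertex $x$ if it sends the basis vector $e_x$ to a basis vector $e_{x'}$. A \emph{switching of size at most $m$} is an intertwiner that fixes all but at most $m$ vertices. The main theorem of \cite{VW} says that switchings of bounded size do not produce a mate of the $2$-core. This leaves open whether a mate can arise from an intertwiner that mixes almost all vertices. Such intertwiners are the subject of the present paper.

\subsection{A few marks determine the $2$-core}

Two graphs are $\R$-cospectral if and only if $A_G+yJ$ and $A_H+yJ$ have the same spectrum for all $y$, where $J$ is the all-ones matrix \cite{JN}. We instead perturb a few diagonal entries.

\begin{definition}\label{def:marked}
A \emph{marked graph} $(G;s_1,\dots,s_k)$ is a graph with a list of distinct vertices. It is \emph{cospectral} with $(H;s_1',\dots,s_k')$ if the matrices
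\[
A_G+\sum_{i=1}^k y_i\,e_{s_i}e_{s_i}^T\qquad\text{and}\qquad A_H+\sum_{i=1}^k y_i\,e_{s_i'}e_{s_i'}^T
\]
have the same spectrum for all $y\in\R^k$. It is \emph{determined by its spectrum} if every marked graph cospectral with it is isomorphic to it as a marked graph.
\end{definition}

It suffices to test one vector $y$ with algebraically independent entries, which may be arbitrarily small. Lemma~\ref{lem:equiv} gives two more formulations. One is that the spectra agree after deleting any set of at most two corresponding marks. The other is that some intertwiner sends $e_{s_i}$ to $e_{s_i'}$ for all $i$. The conjecture of \cite{VW} is the case $k=0$. Our main result is that a logarithmic $k$ is enough.

\begin{theorem}\label{thm:main}
For every fixed $\lambda>1$ there is a constant $C$ such that the following holds with high probability for $k=\lceil C\ln n\rceil$. For all but a fraction $1/n$ of the lists $s_1,\dots,s_k$ of distinct vertices of $\core$, the marked graph $(\core;s_1,\dots,s_k)$ is determined by its spectrum.
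\end{theorem}

Nothing is assumed about the competing graph, which may be disconnected or have leaves. The intertwiner need not be local or rational. The statement is false for the giant, which with high probability has a non-isomorphic switching of bounded size that random marks will miss. In the marked setting, pruning the pendant trees therefore has exactly the effect predicted in \cite{VW}.

A set of small linear size is missed by more than a fraction $1/n$ of the lists. For fixed $\lambda$, Theorem~\ref{thm:main} hence contains the main theorem of \cite{VW} in a stronger form.

\begin{corollary}\label{cor:linear}
For every fixed $\lambda>1$ there is $c>0$ such that, with high probability, no switching of size at most $cn$ turns $\core$ into a non-isomorphic graph.
\end{corollary}

An eigenspace of dimension greater than $k$ contains a vector that vanishes on all marks. We must therefore bound multiplicities, and the proof requires this modulo every prime as well. For $\theta$ in a field $\F$, write $\nu(G,\theta)$ for the nullity of $A_G-\theta I$ over $\F$.

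\begin{theorem}\label{thm:mult}
Fix $\lambda>1$. With high probability, $\nu(\core,\theta)\le 600\ln n$ simultaneously for all fields $\F$ and all $\theta\in\F$.
\end{theorem}

\subsection{How long does the giant remain cospectral?}

Pendant tree exchanges give a cospectral mate of the giant up to $\lambda\approx\frac18\ln n$, and an $\R$-cospectral mate up to $\lambda\approx\frac1{10}\ln n$ \cite{VW}. It was asked in \cite{VW} whether these constants are sharp. Neither is, and we find the exact threshold for switchings.

\begin{theorem}\label{thm:threshold}
Let $\lambda=O(\ln n)$ be greater than one and bounded away from one. Write $\lambda=\frac14\ln n+\frac32\ln\ln n+c_n$ and suppose that $c_n\to c\in[-\infty,\infty]$. If $4\le m\le n/(20\lambda)$, then
\[
\Pp\bigl(\giant\text{ has a cospectral mate by a switching of size at most }m\bigr)\to 1-\exp\Bigl(-\frac{e^{-4c}}{6\cdot 4^6}\Bigr).
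\]
The limit is the same if the mate is required to be $\R$-cospectral.
\end{theorem}

The last obstruction to disappear is the classical switch from a subdivided claw to a hexagon and an isolated vertex; see \cite{GM,vDH}. It needs leaves, but the claw can be attached to the rest of the graph at three vertices and need not be pendant.

\subsection{Methods, related work and open questions}

Theorem~\ref{thm:main} can be read as an inverse problem with the marks as boundary. Bl{\aa}sten, Isozaki, Lassas and Lu \cite{BILL} solved such a problem for the Laplacian, assuming that both graphs satisfy a geometric condition on the distances to the boundary. We use integrality instead. An intertwiner that fixes a mark $s$ sends every vector $A^je_s$ to an integer vector. If $e_x$ is an integer combination of such vectors, then its image is an integer vector of length one, and $x$ is fixed too.

This principle goes back to Wang and Xu \cite{WX}. Its formulation through $\Z[x]$-modules appears in work of Lvov and Van Werde \cite{LV} and of Xiang \cite{Xia}. As in \cite{Xia}, we limit the number of relevant primes by the size of a determinant or discriminant. The probabilistic arguments of \cite{Xia} use Seidel switching and the independent unbiased entries of $G(n,1/2)$, which are not available here.

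The closest predecessor of Theorem~\ref{thm:mult} is due to Glasgow, Kwan, Sah and Sawhney \cite{GKSS}, who determined the real nullity of the $2$-core at $\theta=0$. Van der Hofstad, M\"uller and Zhu \cite{HMZ} found the rank of the whole graph over any fixed field up to $o(n)$. We borrow the pinning of random coordinates from \cite{CEGHR,HMZ}. We also borrow the reinsertion of high-degree vertices from \cite{FKSS,GKSS}, which builds on \cite{CTV}. The additional difficulty is to treat all $\theta$ in all fields at once. We do so by reducing to combinatorial constraints that do not involve $\theta$. In two separate places, these are controlled by the single inequality \eqref{eq:ab}, which holds for every $\lambda>1$.

We do not prove the conjecture of \cite{VW}, and Theorem~\ref{thm:threshold} says nothing about mates that require larger switchings. A natural next question is whether a bounded number of marks suffices. Another is to extend Theorem~\ref{thm:main} to growing $\lambda$.

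\subsection{Outline}
Section~\ref{sec:prelim} collects facts about intertwiners and the $2$-core. Section~\ref{sec:support} shows that eigenvectors have large support. Theorem~\ref{thm:mult} is proved in Sections~\ref{sec:cavity} and~\ref{sec:drift}, Theorem~\ref{thm:main} in Section~\ref{sec:main}, and Theorem~\ref{thm:threshold} in Section~\ref{sec:threshold}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Intertwiners and fixed vertices}
The first lemma is standard. We write $\phi(G)$ for the characteristic polynomial.

\begin{lemma}\label{lem:equiv}
For marked graphs $(G;s_1,\dots,s_k)$ and $(H;s_1',\dots,s_k')$, the following are equivalent.
\begin{enumerate}
\item They are cospectral.
\item $\phi(G-\{s_i:i\in I\})=\phi(H-\{s_i':i\in I\})$ whenever $|I|\le2$.
\item Some intertwiner from $G$ to $H$ sends $e_{s_i}$ to $e_{s_i'}$ for every $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
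Clearly (3) implies (1). The polynomials in (2) are, up to sign, the coefficients of $\prod_{i\in I}y_i$ in the characteristic polynomials from Definition~\ref{def:marked}. Hence (1) implies (2).

Assume (2) and put $R=(zI-A_G)^{-1}$. For distinct marks $s,t$, Jacobi's identity gives
\[
R_{ss}=\phi(G-s)/\phi(G),\qquad R_{ss}R_{tt}-R_{st}^2=\phi(G-s-t)/\phi(G).
\]
This determines $R_{st}$, because its expansion in $1/z$ has nonnegative coefficients. Thus the families $A_G^je_{s_i}$ and $A_H^je_{s_i'}$ have the same Gram matrix. We obtain an isometry between their spans that intertwines the adjacency matrices. The orthogonal complements of the spans are invariant and carry the same eigenvalues, so the isometry extends to an intertwiner.
\end{proof}

\begin{lemma}\label{lem:fixed}
Let $G$ be connected and let $Q$ be an intertwiner from $G$ to $H$ that fixes some vertex. The integer vectors $v$ with $Qv$ integral form an $A_G$-invariant group, which contains $e_x$ if and only if $Q$ fixes $x$. In particular, no fixed vertex has exactly one non-fixed neighbor.
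\end{lemma}
\begin{proof}
Invariance follows from $QA_G=A_HQ$. If $Qe_x$ is integral, then it equals $\pm e_{x'}$ for some $x'$. Take a fixed vertex $s$ and an integer $j$ with $(A_G^j)_{sx}>0$. This entry equals $\pm(A_H^j)_{s'x'}$, so the sign is positive. For the last assertion, subtract from $A_Ge_s$ the basis vectors of the fixed neighbors of $s$.
\end{proof}

The next lemma is a simple variant of the result on cycles in \cite[Section 3]{VW}.

\begin{lemma}\label{lem:cycles}
Let $G$ be connected. Suppose that $K\subsetneq V(G)$ induces a disjoint union of cycles, and that no vertex outside $K$ has two neighbors in $K$. If an intertwiner $Q$ from $G$ to $H$ fixes every vertex outside $K$, then some isomorphism $G\to H$ sends $x$ to $x'$ for every fixed $x$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:fixed}, each vertex of $K$ with a neighbor outside $K$ is fixed. Every cycle of $G[K]$ contains such a vertex. Put $K'=V(H)\setminus\{x':x\notin K\}$. For $x\notin K$ we have $A_He_{x'}=\sum_{y\sim x}e_{y'}$. So it only remains to find a suitable isomorphism $G[K]\to H[K']$.

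The restriction of $Q$ to $\R^K$ is an intertwiner between these graphs. The average degree and the largest eigenvalue of $H[K']$ hence both equal $2$, so this graph is $2$-regular. The numbers of walks between fixed vertices also agree in $G[K]$ and $H[K']$. These numbers reveal the length of the cycle through a fixed vertex, and the distance between any two fixed vertices. A distance-preserving map between subsets of two cycles of equal length extends to an isomorphism of the cycles. Since $|K|=|K'|$, the cycles matched in this way exhaust $H[K']$.
\end{proof}

\subsection{The configuration model}

We use the following standard facts about the $2$-core of the whole graph $G(n,\lambda/n)$ for fixed $\lambda>1$; see \cite{CW,JL,JLR}. Given its vertex set and degrees, it is a uniformly random simple graph. With high probability it has $N=\Theta(n)$ vertices, and $\core$ is a component of linear size. Its degree distribution converges in probability to the Poisson law of mean $\mu$ conditioned to be at least $2$, where $\mu>0$ solves $\mu=\lambda(1-e^{-\mu})$. Call this law $(\pi_j)_{j\ge2}$. Finally, $n^{-1}\sum_v3^{\deg v}$ converges in probability to a constant in $G(n,\lambda/n)$.

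After conditioning, we may therefore work with deterministic degrees $d_1,\dots,d_N\ge2$ such that
\begin{equation}\label{eq:degrees}
N_j/N\to\pi_j\ \text{ for all }j,\qquad \sum_v3^{d_v}\le C_0N.
\end{equation}
Here $N_j$ counts the vertices of degree $j$. In particular, the maximum degree is $\Delta=O(\ln N)$. Numbered constants such as $C_0$ depend only on $\lambda$. Put $M=\sum_vd_v$ and $\vol P=\sum_{v\in P}d_v$.

In Sections~\ref{sec:support}--\ref{sec:drift}, $G$ is a uniform simple graph with these degrees. We estimate probabilities in the configuration model, where the $M$ half-edges are matched uniformly and a loop contributes $2$ to the adjacency matrix. By \eqref{eq:degrees} that multigraph is simple with probability bounded away from zero \cite{Jan}. Upper bounds on probabilities thus transfer to $G$ up to a constant factor.

The number of other half-edges at the vertex of a random half-edge has limiting generating function
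\[
g(s)=\frac{e^{\mu s}-1}{e^{\mu}-1}.
\]
Put $a=g'(0)<1$ and $b=g'(1)>1$. Then
\begin{equation}\label{eq:ab}
ab=\Bigl(\frac{\mu/2}{\sinh(\mu/2)}\Bigr)^2<1.
\end{equation}

We will delete some vertices of a large fixed degree $d$. For a small fixed $\eta>0$, put $t_0=\lfloor\eta M/d\rfloor$ and label the vertices so that $1,\dots,t_0$ have degree $d$. Write $[t]=\{1,\dots,t\}$ and $G_t=G-[t]$.

\section{Eigenvectors have large support}\label{sec:support}

Let $\theta\in\F$ and $P\subseteq V(G)$. A \emph{solution off $P$} is a function $w:V(G)\to\F$ such that
\[
\theta w(x)=\sum_{y\sim x}w(y)\qquad\text{for all }x\notin P.
\]
We first describe the support of such a function without reference to $\F$ or $\theta$.

A path, possibly with equal endpoints, is \emph{periodic} if its interior vertices of $G$-degree at least $3$ occupy positions in a single residue class modulo some $q\ge2$. A cycle is periodic if it is a periodic path starting from one of its vertices. A \emph{$P$-web} is a subgraph formed by a set of \emph{nodes} and by periodic paths between nodes, called \emph{strands}. The strands must be edge-disjoint, with disjoint interiors that contain no node. Every node outside $P$ must have degree at least $3$ in the web.

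\begin{lemma}\label{lem:web}
Let $w$ be a solution off $P$. Let $S_w$ be the graph formed by the edges that meet $\supp w$ and do not lie inside $P$. Then $S_w$ is a disjoint union of a possibly empty $P$-web and of periodic cycles that avoid $P$.
\end{lemma}
\begin{proof}
Consider a vertex $x\notin P$ of $S_w$. If $w(x)\ne0$, then all its edges lie in $S_w$. If $w(x)=0$, then the equation at $x$ forces it to have at least two neighbors in $\supp w$. In either case its degree in $S_w$ is at least $2$. Take as nodes the vertices of $S_w$ that lie in $P$ or have degree at least $3$ in $S_w$. Then $S_w$ splits into paths between nodes and cycles without nodes.

Let $w_0,w_1,\dots$ be the values along such a path or cycle. At an interior vertex, every neighbor other than the preceding and following ones has value zero. Thus
\begin{equation}\label{eq:rec}
w_{i+1}=\theta w_i-w_{i-1}.
\end{equation}
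No two consecutive values vanish. After each zero, the sequence is therefore a nonzero multiple of the solution of \eqref{eq:rec} that starts with $0,1$. So all gaps between zeros equal the same $q\ge2$. Interior vertices of $G$-degree at least $3$ are zeros, which proves periodicity.
\end{proof}

\begin{lemma}\label{lem:count}
There are $\delta_1,C_1>0$ such that the following hold in the configuration model for large $N$.
\begin{enumerate}
\item The expected number of periodic cycles of length $\ell\le\delta_1N$ is at most $C_1e^{-\ell/C_1}$.
\item For a prescribed set $P$ and $r_0\ge1$, a $P$-web with at least $r_0$ strands and at most $\delta_1N$ edges exists with probability at most $2^{1+\vol P}(C_1r_0/N)^{r_0/3}$.
\end{enumerate}
Part (2) remains true conditionally on a bounded number of edges, for webs that do not use them.
\end{lemma}
\begin{proof}
Any $e\le\delta_1N$ prescribed pairs of half-edges are matched with probability at most $M_*^{-e}$, where $M_*=M-3\delta_1N$. This also holds under the conditioning. Put $a_*=2N_2/M_*$ and $b_*=\sum_vd_v(d_v-1)/M_*$. By \eqref{eq:degrees} and \eqref{eq:ab}, a small $\delta_1$ ensures that $M_*\ge N$, that $a_*<1<b_*$, and that $a_*b_*$ is bounded away from $1$ from below.

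Sum over the choices of the $\ell\ge1$ interior vertices of a periodic path and of their half-edges, with a factor $1/M_*$ for each vertex. There are at most $(\ell+1)^2$ relevant residue classes, and each contains at most $(\ell+1)/2$ positions. The sum is therefore at most
\[
W_\ell=(\ell+1)^2\,b_*\,(a_*b_*)^{(\ell-1)/2}.
\]
Set $W_0=1$. The expected number of periodic cycles of length $\ell+1$ is at most $b_*W_\ell$, which gives (1). Moreover, $W=\sum_\ell W_\ell$ is bounded.

A web with $r$ strands has $z\le2r/3$ nodes outside $P$. Choose the $2r$ half-edges at the nodes, pair them up, and then choose the interiors. Each strand has one more edge than interior vertices. The expected number of these webs is thus at most
\[
2^{\vol P}\sum_{z\le 2r/3}\frac{(C_0N)^z}{z!}\Bigl(\frac{2rW}{N}\Bigr)^r
\le 2^{\vol P}e^r\Bigl(\frac{C_0N}{r}\Bigr)^{2r/3}\Bigl(\frac{2rW}{N}\Bigr)^r
\le2^{\vol P}\Bigl(\frac{C_1r}{N}\Bigr)^{r/3}.
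\]
After decreasing $\delta_1$, the last bound at least halves with each increase of $r\le\delta_1N$. Summing gives (2).
\end{proof}

Using \eqref{eq:degrees}, fix $\delta=\delta(\lambda)>0$ such that every set of at most $2\delta N$ vertices has volume at most $\delta_1N$.

\begin{proposition}\label{prop:supportK}
For every $\varepsilon>0$ and large $N$, with probability at least $1-\varepsilon$ there is a set $K$ of at most $\ln N$ vertices with the following properties. It induces a disjoint union of cycles, and no vertex outside $K$ has two neighbors in $K$. For all $\F$ and $\theta$, every solution off $K$ either vanishes outside $K$ or has at least $\delta N$ nonzero values outside $K$.
\end{proposition}
\begin{proof}
Let $K$ consist of the vertices on cycles of length at most $\omega$, for a large constant $\omega$. The expected number of these cycles is bounded. With high probability, no subgraph on at most $2\omega+1$ vertices has more edges than vertices. This gives all assertions except the last.

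Fix $j$ and consider the possible families of at most $j$ disjoint cycles of length at most $\omega$. Write $P$ for the vertex set of a family. By \eqref{eq:degrees}, the sum over the families of $2^{\vol P}$ times the probability of being present is bounded. Apply Lemma~\ref{lem:count}(2) with $r_0=1$ conditionally on each family, and then let $j\to\infty$. It follows that with high probability there is no nonempty $K$-web with at most $\delta_1N$ edges and no edge inside $K$.

Suppose that a solution $w$ violates the last assertion. Then $|\supp w|\le2\delta N$, so $S_w$ is nonempty and has at most $\delta_1N$ edges. By Lemma~\ref{lem:web} it contains a periodic cycle that avoids $K$, and hence has length greater than $\omega$. By Lemma~\ref{lem:count}(1), this has probability less than $\varepsilon/2$ for large $\omega$.
\end{proof}

The support of a subspace is the union of the supports of its elements.

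\begin{proposition}\label{prop:supportT}
Fix $d$ and let $\eta$ be sufficiently small. With high probability, for all $\ln N\le t\le t_0$ and all $\F$ and $\theta$, every subspace of $\ker(A_{G_t}-\theta I)$ of dimension at least $t/20$ has support of size at least $\delta N$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:count}(2), a $[t]$-web with at least $t/50$ strands and at most $\delta_1N$ edges exists with probability at most $2^{1+dt}(C_1t/N)^{t/150}$. For small $\eta$ this is at most $2^{1-t}$. So with high probability there is no such web for any $t$ in the range. By Lemma~\ref{lem:count}(1), we may also assume that there are at most $(\ln N)/200$ periodic cycles of length at most $\delta_1N$.

Let $U$ be a subspace of the kernel with $|\supp U|<\delta N$. After passing to an infinite field, some $w\in U$ has $\supp w=\supp U$. Extended by zero, $w$ is a solution off $[t]$. Every element of $U$ satisfies \eqref{eq:rec} along the strands and cycles of $S_w$. It is hence determined by two values on each of them. Therefore $\dim U<2(t/50+t/200)=t/20$.
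\end{proof}

\section{A first bound on the eigenspaces}\label{sec:cavity}

Large supports do not by themselves rule out large dimension. In this section we show that every eigenspace of $G_{t_0}$ has dimension much smaller than $t_0$. The proof leads to the following system of inequalities.

\begin{lemma}\label{lem:calculus}
There are $\eta_1,C_2>0$ with the following property. Let $0<\eta\le\eta_1$ and $\kappa=1-\eta-\eta^2$. Let $\tilde g$ be a probability generating function with $\tilde g(0)=0$ and $|\tilde g'-g'|\le\eta_1$ on $[0,1]$. If $u,f\ge0$ and $q=\eta+\kappa u$ satisfy
\begin{equation}\label{eq:system}
u+f\le1,\qquad f\le\tilde g(q),\qquad u+f\le\tilde g(q)+1-\tilde g(1-\kappa f),
\end{equation}
then $u+f\le C_2\eta$.
\end{lemma}
\begin{proof}
Let $\psi=1-g$, and let $u_0\in(0,1)$ be its fixed point. The derivative
\[
(\psi\circ\psi)'(s)=a^2e^{\mu(s+\psi(s))}
\]
is strictly log-concave. Since $\psi\circ\psi$ fixes $0$, $u_0$ and $1$, this derivative equals $1$ at a point of $(0,u_0)$ and at a point of $(u_0,1)$. It exceeds $1$ between these two points and is smaller than $1$ outside them. Consequently $g'(u_0)>1$, and $\psi(\psi(s))<s$ on $(0,u_0)$.

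Choose $u_1\in(0,u_0)$ with $g'(u_1)>1$. As $(\psi\circ\psi)'(0)=ab<1$, there is $\gamma>0$ with $\psi(\psi(s))\le(1-2\gamma)s$ on $[0,u_1]$. Put $\tilde\psi=1-\tilde g$. For small $\eta_1$ we obtain
\begin{equation}\label{eq:robust}
\kappa\tilde g'(u_1)\ge1,\qquad\tilde\psi(u_1)\ge u_1,\qquad\tilde\psi(\tilde\psi(s))\le(1-\gamma)s\ \text{ on }[0,u_1].
\end{equation}

Let $z=1-q-\kappa f=\eta^2+\kappa(1-u-f)$, which is positive. The last inequality in \eqref{eq:system} and convexity give
\[
z\ge\eta^2+\kappa\bigl(\tilde g(q+z)-\tilde g(q)\bigr)>\kappa z\,\tilde g'(q).
\]
Hence $q<u_1$. By \eqref{eq:robust}, the function $x\mapsto1-\tilde g(1-\kappa x)-x$ is then nondecreasing on $[0,\tilde g(q)]$. So we may replace $f$ by $\tilde g(q)$ in the last inequality of \eqref{eq:system}, and find
\[
u\le1-\tilde g\bigl(1-\kappa\tilde g(q)\bigr)\le\tilde\psi(\tilde\psi(q))\le(1-\gamma)q.
\]
Since $q\le\eta+u$, we get $q\le\eta/\gamma$. Both $u$ and $f$ are at most $q$.
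\end{proof}

\begin{proposition}\label{prop:cavity}
There is $C_3$ such that, for fixed $d$ and sufficiently small $\eta$, the configuration model satisfies $\E\,\nu(G_{t_0},\theta)\le C_3\eta^2N$ for large $N$, uniformly in $\F$ and $\theta$.
\end{proposition}
\begin{proof}
We allow $\F$ and $\theta$ to depend on $N$, which gives the uniformity.

\emph{Step 1: Stubs.} Call an unmatched half-edge a \emph{stub}. Deleting $[t_0]$ turns a fraction $\eta+o(1)$ of the remaining $M'$ half-edges into stubs, with high probability. We condition on their number and call them \emph{closed}. The generating function of the remaining degree sequence tends to $\tilde g(s)=(g(s)-\eta s^{d-1})/(1-\eta)$, to which Lemma~\ref{lem:calculus} applies for small $\eta$.

Next cut three sets of uniformly random edges into stubs. First, $\lfloor\eta^2M'/2\rfloor$ edges give \emph{pinned} stubs. Then $T=\lfloor N^{1/4}\rfloor$ edges give \emph{reserve} stubs. Finally, $\lfloor\ln N\rfloor$ edges give \emph{open} stubs. Label the stubs of each kind in random order. For an independent uniform $\tau\in\{0,\dots,2T-1\}$, treat the first $\tau$ reserve stubs as pinned and the others as closed. In the resulting graph $\Gamma_0$, the stubs occupy uniformly random half-edges and the other half-edges are matched uniformly.

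For a graph $\Gamma$ with stubs, write $x_s$ for the vertex carrying $s$. A \emph{state} consists of a function $w:V(\Gamma)\to\F$ and a value $h_s\in\F$ for each open stub, such that
\begin{equation}\label{eq:state}
(\theta I-A_\Gamma)w=\sum_{s\text{ open}}h_se_{x_s},\qquad w(x_s)=0\ \text{ for every pinned }s.
\end{equation}
An open stub $s$ is \emph{active} if some state has $h_s\ne0$. It is \emph{free} if some state has $h_s=0$ and $w(x_s)\ne0$.

To form $\Gamma_{j+1}$ from $\Gamma_j$, select a random half of the open stubs, rounded down, and delete their vertices. The half-edges that were matched to a deleted vertex become open stubs, called its \emph{children}. For fixed $j$, the number $m_j$ of open stubs in $\Gamma_j$ tends to infinity and is at most a power of $\ln N$. So with high probability the deleted vertices are distinct, span no edge, and carry no other open stub and no reserve stub. We assume this from now on.

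At each round we expose only the deleted vertices and the status of their half-edges. Given this information, $\Gamma_j$ is again uniform, and its open stubs are exchangeable. Let $u_j$ and $f_j$ be the fractions of active and free open stubs in $\Gamma_j$. Below, $o(1)$ denotes a term that tends to zero in probability for fixed $j$.

\emph{Step 2: Few stubs are both active and free.} Fix an open stub $s$ of $\Gamma_j$. Let $W_i$ be the space of states with $h_s=0$ when $\tau=i$. Let $W_i'$ be the subspace in which also $h_{s'}=w(x_{s'})=0$ for all open $s'\ne s$. Its codimension is at most $2m_j$ and is nonincreasing in $i$.

Call a stub \emph{loose at $i$} if the value of $w$ at its vertex vanishes identically on $W_i'$ but not on $W_i$. If reserve stub number $i+1$ is loose at $i$, then pinning it lowers the codimension. This can happen for at most $2m_j$ values of $i$. Exchanging the positions of that reserve stub and $s$ preserves the distribution, and changes neither $W_i$ nor $W_i'$. Hence $s$ is loose at $\tau$ with conditional probability at most $m_j/T$, which tends to zero.

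Suppose that $s$ is free and not loose. Then there is $w'$ with $(\theta I-A_{\Gamma_j})w'=0$ that is nonzero at $x_s$ and vanishes at the other open stubs. Pair \eqref{eq:state} with $w'$. By symmetry of the adjacency matrix, $h_sw'(x_s)=0$ in every state. So $s$ is not active. The fraction of open stubs that are both active and free is therefore $o(1)$. In particular,
\begin{equation}\label{eq:excl}
u_j+f_j\le1+o(1).
\end{equation}

\emph{Step 3: Recursion.} A state of $\Gamma_j$ restricts to a state of $\Gamma_{j+1}$, where each child $c$ of a deleted vertex $v$ receives $h_c=w(v)$. Unselected stubs thus remain active or free if they were so. By exchangeability they form a random sample of the open stubs, both in $\Gamma_j$ and in $\Gamma_{j+1}$. Hence
\begin{equation}\label{eq:mono}
u_{j+1}\ge u_j-o(1),\qquad f_{j+1}\ge f_j-o(1).
\end{equation}

Now let $s$ be a selected stub at $v$, and take a state that shows $s$ to be active or free. There are two cases.
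\begin{enumerate}
\item[(i)] $w(v)\ne0$. Then every other half-edge at $v$ is closed or leads to an active child. A state that shows $s$ to be free is always of this kind.
\item[(ii)] $w(v)=0$ and $h_s\ne0$. The equation at $v$ then forces a neighbor of $v$ to have a nonzero value. The corresponding child is free.
\end{enumerate}
At the selected vertices, the numbers of other half-edges are asymptotically independent with generating function $\tilde g$. These half-edges are asymptotically independently closed, pinned or matched, with probabilities $\eta$, $\eta^2$ and $\kappa$. Given the exposed information and the number of open stubs of each type in $\Gamma_{j+1}$, the types are assigned uniformly to the labels. Chebyshev's inequality now gives, with $q_{j+1}=\eta+\kappa u_{j+1}$,
\begin{equation}\label{eq:recursion}
f_j\le\tilde g(q_{j+1})+o(1),\qquad u_j+f_j\le\tilde g(q_{j+1})+1-\tilde g(1-\kappa f_{j+1})+o(1).
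\end{equation}
The second inequality also uses Step 2.

Take any subsequential limit in distribution of $(u_j,f_j)_{j\ge0}$. By \eqref{eq:mono}, both limiting sequences are almost surely nondecreasing. By \eqref{eq:excl} and \eqref{eq:recursion}, their limits as $j\to\infty$ satisfy \eqref{eq:system}. Lemma~\ref{lem:calculus} therefore yields
\begin{equation}\label{eq:small}
u_0+f_0\le C_2\eta+o(1).
\end{equation}

\emph{Step 4: The nullity.} Let $\Gamma$ be the graph just before the last $\lfloor\ln N\rfloor$ edges were cut. Let $X$ be the support of the space of vectors in $\ker(A_\Gamma-\theta I)$ that vanish at all pinned stubs. Cutting an edge changes the nullity by at most $2$, and a pin imposes one linear condition. Thus $\nu(G_{t_0},\theta)\le|X|+2\eta^2M+o(N)$.

Each vector in this space gives a state of $\Gamma_0$, in which $h_s$ is the value at the other end of the cut edge. If one of the last cut edges meets $X$, then each of its two stubs is consequently active or free. Given $\Gamma_0$, the original pairing of the open stubs is uniform. The cut edges are a uniform sample of the edges of $\Gamma$. By \eqref{eq:small}, the expected fraction of edges of $\Gamma$ that meet $X$ is hence at most $C_2^2\eta^2+o(1)$.

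It remains to count the isolated vertices of $\Gamma$. Each carries at least two stubs, so their expected number is at most $4\eta^2N$. Altogether $\E|X|\le C_2^2\eta^2M+4\eta^2N+o(N)$, as required.
\end{proof}

\begin{corollary}\label{cor:start}
Fix $d$ and let $\eta$ be sufficiently small. With high probability, $\nu(G_{t_0},\theta)\le t_0/10$ for all $\F$ and $\theta$.
\end{corollary}
\begin{proof}
Put $\nu_*=2C_3\eta^2N$ and $A=A_{G_{t_0}}$. Exchanging partners between two edges changes the nullity by at most $4$. Azuma's inequality for random matchings, as in \cite[Theorem 2.19]{Wor}, gives $\Pp(\nu(G_{t_0},\theta)>\nu_*)\le e^{-\Omega(N)}$ uniformly in $\theta$.

Conjugates of $\theta$ have the same nullity. If it exceeds $\nu_*$, then $\theta$ has degree at most $N/\nu_*=O(1)$ over the prime field. In characteristic zero, $\theta$ is moreover an algebraic integer whose conjugates have modulus at most $\Delta$. So there are only $N^{O(1)}$ candidates in characteristic zero and in characteristics $p\le N$. With high probability, all of them have nullity at most $\nu_*$.

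Assume this event, and let $\nu=\nu(G_{t_0},\theta)$ in characteristic $p>N$. Consider the integer matrix
\[
B=\begin{pmatrix}A\otimes I\otimes I-I\otimes A\otimes I\\ I\otimes A\otimes I-I\otimes I\otimes A\end{pmatrix}.
\]
Its real nullity is the sum of the cubed multiplicities of $A$, which is at most $N\nu_*^2$. Its nullity modulo $p$ is at least $\nu^3$. Take a nonzero minor of $B$ of maximal size. If $\nu^3>N\nu_*^2$, then the drop in rank shows that $p$ divides this minor at least $\nu^3-N\nu_*^2$ times. Hadamard's inequality bounds the minor by $(4\Delta)^{N^3}$. Hence
\[
\nu^3\le N\nu_*^2+N^3\frac{\ln(4\Delta)}{\ln N}=\bigl(4C_3^2\eta^4+o(1)\bigr)N^3.
\]
All nullities are thus $O(\eta^{4/3}N)$, while $t_0\ge\eta N/d$. Take $\eta$ small.
\end{proof}

\section{All eigenspaces are small --- Proof of Theorem~\ref{thm:mult}}\label{sec:drift}

We now put the vertices $t_0,t_0-1,\dots,1$ back, and show that this drives every large nullity down.

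Choose $j_*\ge2$ such that at most $\delta N/4$ vertices have degree above $j_*$. Choose $D$ with $\Pp(\Bin(D,\delta/2)<6)\le0.01$. For $i\le t_0$, let $V_{i,j}$ be the set of vertices outside $[t_0]$ that have degree $j$ in $G_i$. Let $n_{i,j}$ be the number of neighbors of $i$ in $V_{i,j}$. Call $i$ \emph{good} if $n_{i,j}\ge D$ for all $2\le j\le j_*$, and \emph{bad} otherwise.

\begin{lemma}\label{lem:good}
Take $d$ sufficiently large and then $\eta$ sufficiently small. With high probability, for every $\ln N\le s\le t_0$ at most $s/1000$ elements of $[s]$ are bad.
\end{lemma}
\begin{proof}
In the configuration model, expose the partners of the half-edges of $1,2,\dots,s$ in order. Each exposure hits $[t_0]$ with conditional probability at most $2\eta$. The number of $i\le s$ that are hit before their turn is thus dominated by $\Bin(ds,2\eta)$.

For each $2\le j\le j_*$, an exposure hits a previously untouched vertex of degree $j+1$ outside $[t_0]$ with probability bounded below in terms of $\lambda$ alone. If the graph is simple, such a neighbor of $i$ lies in $V_{i,j}$. For large $d$, a vertex that was not hit before its turn hence obtains $D$ such neighbors for every $j$, except with conditional probability $1/4000$. Take $2\eta d\le1/4000$, apply Chernoff's bound to both counts, and sum over $s$.
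\end{proof}

Fix $d$ and $\eta$ so that all preceding results apply. Decrease $\eta$ further so that $(d+1)t_0$ is at most $\delta N/4$ and at most $N_j/2$ for $2\le j\le j_*$. Relabel the vertices outside $[t_0]$ at random. Then $G$ is uniform among the simple graphs with degree counts $(N_j)$ in which $1,\dots,t_0$ have degree $d$.

Let $\mathcal F_i$ be the $\sigma$-field generated by $G_i$ and by all the numbers $n_{i',j}$. It grows as $i$ decreases. Write $\nu_i=\nu(G_i,\theta)$, and note that $|\nu_{i-1}-\nu_i|\le1$.

\begin{lemma}\label{lem:step}
Let $\ln N\le i\le t_0$ and let $(\F,\theta)$ be $\mathcal F_i$-measurable. Suppose that $i$ is good, that $G_i$ satisfies the conclusion of Proposition~\ref{prop:supportT}, and that $\nu_i\ge i/10$. Then $\Pp(\nu_{i-1}=\nu_i-1\mid\mathcal F_i)\ge0.97$ for large $N$.
\end{lemma}
\begin{proof}
Let $U=\ker(A_{G_i}-\theta I)$ and let $\ell_x\in U^*$ be evaluation at $x$. Let $\ell$ be the sum of the $\ell_x$ over the neighbors of $i$ in $G_i$. Suppose that $\ell(w')\ne0$ for some $w'\in U$. Pairing with $w'$ shows that every vector in $\ker(A_{G_{i-1}}-\theta I)$ vanishes at $i$. That kernel then equals $\ker\ell$. So it suffices to prove that $\ell\ne0$ with conditional probability at least $0.97$.

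Take a permutation $\sigma$ of the vertices outside $[t_0]$ that preserves each $V_{i,j}$. Replace every edge $i'x$ with $i'\le i$ and $x\notin[t_0]$ by $i'\sigma(x)$. This bijection preserves the degree counts, the graph $G_i$, and all $n_{i',j}$. Condition on $\mathcal F_i$ and on the neighbors of $i$ in $[t_0]$. The neighborhoods of $i$ in the classes $V_{i,j}$ are then independent uniform subsets of sizes $n_{i,j}$. For $2\le j\le j_*$, generate this subset by drawing $n_{i,j}$ disjoint pairs $(x,x')$ from $V_{i,j}$ and letting a fair coin pick one vertex from each pair.

Reveal all the vertices $x'$ first, and then repeat the following step $D$ times. The vectors in $U$ that vanish at all revealed vertices form a subspace $U'$ of dimension at least $i/10-2d\ge i/20$. Hence $|\supp U'|\ge\delta N$. At most $\delta N/2$ vertices lie outside the classes with $2\le j\le j_*$. So $\supp U'$ fills a fraction at least $\delta/2$ of one such class. Reveal a new vertex $x$ from that class. With probability at least $\delta/2$ it lies in $\supp U'$, and then $\ell_x-\ell_{x'}$ is linearly independent of the earlier differences.

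With probability at least $0.99$ we obtain six independent differences. Given everything except the six corresponding coins, at most one of their $64$ outcomes has $\ell=0$. Finally, $0.01+1/64<0.03$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mult}]
Let $\mathcal E$ be the intersection of the events in Proposition~\ref{prop:supportT}, Corollary~\ref{cor:start} and Lemma~\ref{lem:good}. Put $t_1=\lceil400\ln N\rceil$ and let $\beta\in\{1/10,1/5\}$. Say that step $i$ \emph{fails} if the hypotheses of Lemma~\ref{lem:step} hold but $\nu_{i-1}\ne\nu_i-1$.

Suppose that $\mathcal E$ holds and that $\nu_t>2\beta t$ for some $t\in[t_1,t_0]$. Let $s$ be maximal such that $\nu_i>\beta i$ for all $i\in[t,s]$. Then $s<t_0$ and $\nu_s\le\beta s+2$. With $L=s-t$, we find
\[
L\ge\nu_t-\nu_s>\beta t-\beta L-2\ge-L/5.
\]
It follows that $L\ge t/12$, and that at least $0.4L$ of the steps $i\in(t,s]$ do not lower the nullity. At most $s/1000\le0.02L$ of these indices are bad. So at least $0.38L$ steps fail. For prescribed $s,t$ and an $\mathcal F_s$-measurable $\theta$, Lemma~\ref{lem:step} bounds the probability of this many failures by
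\begin{equation}\label{eq:fail}
\Pp\bigl(\Bin(L,0.03)\ge0.38L\bigr)\le e^{-L/5}\le e^{-t_1/60}=o(N^{-6}).
\end{equation}

First take $\beta=1/10$ in characteristic zero. Then $\theta$ is one of at most $N$ eigenvalues of $G_s$. Apply a union bound over $s$, $t$ and $\theta$. With high probability, every real eigenvalue of $G_t$ has multiplicity at most $t/5$, for all $t\in[t_1,t_0]$.

Now take $\beta=1/5$ in characteristic $p$. On the event just established, $\nu_s>s/5$ exceeds every real multiplicity of $G_s$. So two distinct eigenvalues of $G_s$ merge modulo $p$. That is, $p$ divides the discriminant of the minimal polynomial of $A_{G_s}$, a nonzero integer of modulus at most $(2N)^{N^2}$. This leaves at most $N^4$ pairs $(p,\theta)$, all determined by $G_s$. By \eqref{eq:fail} and another union bound, with high probability $\nu_{t_1}\le2t_1/5$ for all $\F$ and $\theta$.

We conclude that $\nu(G,\theta)\le\nu_{t_1}+t_1\le600\ln N$. The same bound holds for each component of $G$.
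\end{proof}

\section{The marks fix the graph --- Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:linear}}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume that the $2$-core has all nullities at most $600\ln N$ and has a set $K$ as in Proposition~\ref{prop:supportK}. This holds with high probability, since $\varepsilon$ is arbitrary there and $\delta$ does not depend on it. From now on, restrict the graph and $K$ to the component $\core$, with adjacency matrix $A$. Only the marks are random, and we reveal them one at a time.

Call a solution off $K$ \emph{hidden} if it is nonzero somewhere outside $K$, but vanishes at all revealed marks outside $K$. For a given $\theta$, the solutions off $K$ form a space of dimension at most $600\ln N+|K|\le601\ln N$. As long as a hidden solution exists, the next mark lands in its support outside $K$ with probability at least $\delta$. This lowers the dimension of the space of solutions that vanish at the marks outside $K$. Hence a hidden solution for a prescribed $\theta$ survives $\lfloor k/2\rfloor$ new marks with probability at most
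\begin{equation}\label{eq:hidden}
\Pp\bigl(\Bin(\lfloor k/2\rfloor,\delta)\le601\ln N\bigr)\le N^{-6},
\end{equation}
provided that $C=C(\lambda)$ is large.

Let $\Lambda$ be the $\Z[A]$-module generated by the vectors $e_x$ with $x\notin K$. Let $\Lambda_1\subseteq\Lambda_2$ be the submodules generated by the marks outside $K$, using the first $\lfloor k/2\rfloor$ marks and all marks respectively. We show that $\Lambda_2=\Lambda$ except with small probability.

If $y\in K$ has a neighbor $x\notin K$, then $y$ is the only neighbor of $x$ in $K$, and so $e_y\in\Lambda$. Let $\chi:\Lambda\to\F$ be a nonzero additive map with $\chi(Av)=\theta\chi(v)$. Set $w(y)=\chi(e_y)$ when $e_y\in\Lambda$, and $w(y)=0$ otherwise. Then $w$ is a solution off $K$ that is nonzero somewhere outside $K$. If $\chi$ vanishes on $\Lambda_1$ or $\Lambda_2$, then $w$ is hidden from the corresponding marks.

Suppose that $\Lambda/\Lambda_1$ is infinite. Then $A$ has a left eigenvector on $(\Lambda/\Lambda_1)\otimes\mathbb C$. This gives such a map $\chi$, with $\theta$ an eigenvalue of $A$. By \eqref{eq:hidden}, this has probability at most $N^{-5}$.

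Otherwise, choose a basis of $\Lambda\otimes\mathbb Q$ among the generators $A^je_s$ of $\Lambda_1$ with $j<N$. These integer vectors have length at most $N^N$. Hadamard's inequality gives $|\Lambda/\Lambda_1|\le N^{N^2}$. Consider the pairs $(p,\theta)$ in which $p$ is a prime dividing $|\Lambda/\Lambda_1|$ and $\theta\in\overline{\F}_p$ is an eigenvalue of $A$. There are at most $N^4$ pairs, and they depend only on the first half of the marks. If $\Lambda_2\ne\Lambda$, then the finite module $\Lambda/\Lambda_2$ has a simple quotient. This quotient is a finite field on which $A$ acts as a scalar, so it gives a hidden solution for one of the pairs. By \eqref{eq:hidden} for the second half of the marks, this has probability at most $N^{-2}$.

Thus $\Lambda_2=\Lambda$ for all but a fraction $2N^{-2}\le1/n$ of the lists. Take such a list and a cospectral marked graph. Lemma~\ref{lem:equiv} provides an intertwiner that fixes the marks. By Lemma~\ref{lem:fixed}, it fixes every vertex outside $K$. Lemma~\ref{lem:cycles} now gives an isomorphism that respects the marks.
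\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
The graph $\core$ has $\Theta(n)$ vertices with high probability. A random list of $k$ marks thus avoids a given set of at most $cn$ vertices with probability at least $(1-O(c))^k$. For small $c$, this exceeds $1/n$. On the event of Theorem~\ref{thm:main}, every switching of size at most $cn$ therefore fixes a list for which the marked graph is determined by its spectrum. Apply Lemma~\ref{lem:equiv}.
\end{proof}

\section{The threshold for the giant --- Proof of Theorem~\ref{thm:threshold}}\label{sec:threshold}

In this section $G=G(n,p)$ with $p=\lambda/n$. A \emph{spider} is a subgraph on seven vertices $u,v_1,v_2,v_3,z_1,z_2,z_3$ with edges $uv_i$ and $v_iz_i$, such that $u$ and the $z_i$ have no other neighbors in $G$. The set $X=\{u,z_1,z_2,z_3\}$ is independent, and every other vertex has zero or two neighbors in it. The Godsil--McKay switching \cite{GM} with matrix $\frac12J-I$ on $X$ therefore applies. It preserves the all-ones vector and isolates $u$. So a spider in the giant yields an $\R$-cospectral graph, which is non-isomorphic because it is disconnected.

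Consider a fixed connected graph with $v$ vertices and $e$ edges, of which $s$ specified vertices may have no further neighbors in $G$. For $\lambda=O(\ln n)$, its expected number of copies is
\begin{equation}\label{eq:shape}
O\bigl(n^{v-e}\lambda^ee^{-s\lambda}\bigr).
\end{equation}

\begin{lemma}\label{lem:spider}
Under the assumptions of Theorem~\ref{thm:threshold}, the probability that $\giant$ contains a spider tends to $1-\exp(-e^{-4c}/(6\cdot4^6))$.
\end{lemma}
\begin{proof}
By passing to subsequences, we may treat $\lambda\le\frac16\ln n$ and $\lambda\ge\frac16\ln n$ separately. For the first case we use \cite[Section 2]{VW}. It states that, with high probability, the giant has a pendant copy of any fixed rooted tree on $t$ vertices, if $\lambda>1$ is bounded away from one and $\frac{\ln n}{t-1}+\ln\ln n-\lambda\to\infty$. Apply this with $t=7$ to the spider rooted at $v_1$.

Now let $\lambda\ge\frac16\ln n$. With high probability all other components have at most six vertices \cite{ER}, so every spider lies in the giant. The number $Y$ of spiders satisfies
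\[
\E Y=(1+o(1))\,\frac{n\lambda^6e^{-4\lambda}}6=(1+o(1))\Bigl(\frac{\lambda}{\ln n}\Bigr)^6\frac{e^{-4c_n}}6\to\frac{e^{-4c}}{6\cdot4^6}.
\]
Vertex-disjoint spiders occur asymptotically independently. A spider is determined by its set $X$. A connected union of two or more spiders therefore has $s\ge5$ in \eqref{eq:shape}, and its expected count is $o(\E Y)$. For finite $c$, the factorial moments of $Y$ thus converge to those of a Poisson variable. For $c=-\infty$ and $c=\infty$, use Chebyshev's and Markov's inequality respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
By Lemma~\ref{lem:spider} we may assume that $c>-\infty$, so that $\lambda\ge\frac14\ln n$. It remains to show that, with high probability, a giant without spiders has no non-isomorphic switching of size at most $m$.

Write $G_X$ for the graph formed by $X$ and the edges that meet it. Call $X$ a \emph{cluster} if $G_X$ is connected and no vertex outside $X$ has exactly one neighbor in $X$. A cluster of size $s$ is contained in a subtree of $G_X$ with fewer than $2s$ vertices. The vertices outside this tree independently avoid having exactly one neighbor in $X$. For $s\le n/(20\lambda)$ and an absolute constant $C'$, the expected number of clusters of size $s$ is hence at most
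\[
n(C'\lambda)^{2s}\bigl(1-sp(1-p)^{s-1}\bigr)^{n-2s}\le n(C'\lambda)^{2s}e^{-0.9s\lambda}.
\]
The sum over $s\ge5$ tends to zero. With high probability no two vertices have three common neighbors, so $G_X$ has bounded size when $s\le4$. By \eqref{eq:shape}, with high probability every such $G_X$ is a tree, and it has at least six edges if $s=4$.

Assume these events, and assume that the giant has no spider. Let $Q$ be a switching of size at most $m$ from $\giant$ to a graph $H$. Let $Z$ be its set of non-fixed vertices, and let $Z'$ be the set of vertices of $H$ that are not images of fixed vertices. By Lemma~\ref{lem:fixed}, the components of $G_Z$ split $Z$ into clusters. Consider one such cluster $X$, with $s\le4$ vertices, $e(X)$ internal edges and $t\ge1$ outside neighbors. The tree $G_X$ has $s+t-1\ge e(X)+2t$ edges. Thus
\[
e(X)+t\le s-1.
\]

If $s=4$, then $t=3$ and $G_X$ is a tree on $X$ with each edge subdivided once. It is not a spider, so it is a path. If $s\le3$, then $t\le2$. In that case $X$ can contain an edge only if $X=\{x,y,z\}$ and $G_X$ is a path $x,v,y,z$ with $v$ fixed. Then $Q(e_x+e_y)$ is integral, and $A_G(e_x+e_y)=2e_v+e_z$. So $z$ would be fixed by Lemma~\ref{lem:fixed}, a contradiction.

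We conclude that $Z$ is independent and that its vertices have degree at most $2$. As $G_Z$ is a forest, no three of the sets $N_G(v)\cap Z$ with $v\notin Z$ pairwise intersect. The matrix $Q$ intertwines the graphs induced on $Z$ and $Z'$, so $Z'$ is independent too. It also sends the indicator of $N_G(v)\cap Z$ to that of $N_H(v')\cap Z'$. The two set systems thus have the same sizes and the same pairwise intersection sizes. In both, every point lies in at most two sets. Hence some bijection $Z\to Z'$ carries one system to the other. Together with $v\mapsto v'$, it is an isomorphism from $\giant$ to $H$.
\end{proof}

\end{document}
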